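# High dimensional consistency and convergence rates of G-Wishart posteriors for arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The G-Wishart distribution is the standard prior for Gaussian concentration graphical models. When the dimension $p$ exceeds the sample size $n$, convergence of its posterior has been established only for decomposable graphs. We obtain a convergence rate for every graph, in the $(\infty,\infty)$ operator norm. For bounded degree we prove a matching lower bound, and hence a necessary and sufficient condition for the G-Wishart family to be consistent. The rate is $\sqrt{\log p/n}$ plus a deterministic modulus of continuity of matrix completion, evaluated at scale $1/n$. As a consequence, the posterior is consistent on all graphs of bounded degree when $p=o(n^2)$, and the exponent 2 is optimal. The condition $\log p=o(n)$ suffices on graphs whose prime subgraphs grow subexponentially, a class that contains both lattices and decomposable graphs of bounded degree. The upper bounds also hold for the maximum likelihood estimator.

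**MSC 2020 subject classifications:** Primary 62F15; secondary 62H22, 62G20.

**Keywords and phrases:** G-Wishart distribution, non-decomposable graph, posterior consistency, matrix completion, prime subgraph.

**Contents:** 1. Introduction; 2. Preliminaries; 3. Main results; Appendix; References.

## 1. Introduction

A covariance matrix cannot be estimated accurately from fewer observations than variables unless it has some structure. The concentration graphical models of Dempster [9] supply this structure through a graph $G$ on the variables: the inverse covariance matrix $\Omega$ must vanish at the missing edges. For Gaussian data these zeros are conditional independence statements. In spatial statistics and imaging the graph is usually known in advance, and it is usually not decomposable. The square lattice is the simplest example.

Likelihood methods for these models have two main kinds of guarantee. Arguments in the Frobenius norm, as in Rothman et al. [22], apply to all graphs but need more observations than free parameters. The perturbation argument of Ravikumar et al. [21] allows $p\gg n$. Its error bound is $\sqrt{\log p/n}$ multiplied by an $\ell_\infty$ operator norm of the inverse Fisher information, which is controlled by assumption.

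Bayesian inference is most often based on the conjugate G-Wishart prior [1, 7, 23]. Banerjee and Ghosal [2] found posterior convergence rates in the $(\infty,\infty)$ norm for banded models. Xiang, Khare and Ghosh [25] covered all decomposable graphs, with rate $d^{5/2}\sqrt{\log p/n}$ plus an approximation error, where $d$ bounds the degree. Lee and Cao [16] lowered the power of $d$ to 2 and allowed an unknown decomposable graph. Sarkar et al. [24] obtained spectral and Frobenius rates, again under decomposability. General results that do not use decomposability, such as [3, 12], need $p$ smaller than $n$. Liu and Martin [18, Section 3.4] raise the removal of decomposability and of the condition $p<n$ as open problems for their empirical G-Wishart prior.

The analysis in [25] rests on the independence of the columns of the Cholesky factor of $\Omega$, which is lost for other graphs. We ask whether the conclusion is lost as well. Let $\omega(t)$ be the largest change in $\Omega$ that can result from changing each variance and each edge covariance by at most $t$. For a correctly specified model with bounded degree, bounded eigenvalues and $\log p=o(n)$, our answer is as follows.

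1. The worst rate over G-Wishart priors is $\sqrt{\log p/n}+\omega(K/n)$, up to constants. All these priors are consistent if and only if $\omega(K/n)\to0$ for every $K$ (Theorems 3.1 and 3.2). A perturbation argument would give only $\omega(K\sqrt{\log p/n})$.
2. The modulus is controlled by the growth of the prime subgraphs of $G$ (Theorem 3.3). This recovers the theorem of [25], gives the rate $\sqrt{\log p/n}$ on lattices, and gives $\sqrt{\log p/n}+\sqrt p/n$ on every graph.
3. The exponent of $p$ cannot be lowered, even for the default prior. Moreover, all finite-range models on a given network of sites have consistent posteriors if and only if the network has subexponential growth (Theorem 3.4).

The main idea is to treat the data and a posterior draw as one random object. The draw concentrates about a deterministic centre, whatever the graph. An exact moment identity then shows that the centre reproduces the true edge covariances to order $1/n$.

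Several tools are borrowed. The moment identity comes from Roverato [23]. We use the Prékopa–Leindler inequality in the manner of Maurey [19], and a continuity argument of the kind used for local laws of random matrices [11]. Describing rates by a modulus of continuity is an idea of Donoho and Liu [10]. Exponential decay of inverses in ordinary distance is classical [8]. Our stronger decay bound combines a cancellation of reducible terms, as in the virial expansion, with analytic continuation in the spirit of Penrose and Lebowitz [20]. Our examples use a Hadamard mask, a standard device in the theory of Schur multipliers [4].

Section 2 collects background. Section 3 states the theorems and a series of lemmas, and then proves the theorems. The appendix proves the lemmas.

## 2. Preliminaries

### 2.1. Prime sets and matrix completion

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,p\}$. Write $\mathrm{cl}(i)$ for the set consisting of $i$ and its neighbours, and put $d=\max_i|\mathrm{cl}(i)|$. The map $\pi=\pi_G$ replaces by zero each entry $(i,j)$ of a matrix with $j\notin\mathrm{cl}(i)$. Let $M_G$ be the space of symmetric matrices fixed by $\pi$, with inner product $\langle A,B\rangle=\mathrm{tr}(AB)$. Let $P_G$ be the set of its positive definite elements.

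**Definition 2.1.** *A nonempty set $U\subseteq V$ is prime if it has no partition $U_1\cup U_0\cup U_2$ in which $U_1,U_2$ are nonempty, $U_0$ is complete or empty, and no edge joins $U_1$ to $U_2$. Let $U(v,r)$ be the union of the prime sets that contain $v$ and have at most $r$ elements. The prime growth function of $G$ is*
$$g(r)=\max_v|U(v,r)|.$$

Maximal prime sets are the usual prime components [17]. Prime sets are connected, so $U(v,r)$ lies in the ball of radius $r$ about $v$. It can be far smaller than that ball. In a decomposable graph every prime set is complete [14], so $g(r)\le d$ for all $r$.

**Lemma 2.1.** ([9, 13]) *The map $\Omega\mapsto\pi(\Omega^{-1})$ is a bijection from $P_G$ onto the open convex set $Q_G=\{\pi\Sigma:\Sigma\text{ positive definite}\}$.*

The derivative of this map is $-\Gamma_\Omega$, where
$$\Gamma_\Omega X=\pi(\Omega^{-1}X\Omega^{-1}),\qquad X\in M_G.$$
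The operator $\Gamma_\Omega$ is positive definite. Hence the inverse map $F_G:Q_G\to P_G$ is real analytic, with derivative $-\Gamma_\Omega^{-1}$. For decomposable $G$ and any positive definite $\Sigma$, we have [14, Section 5.3]
$$F_G(\pi\Sigma)=\sum_{\text{cliques }U}[(\Sigma_U)^{-1}]^0-\sum_{\text{separators }U}[(\Sigma_U)^{-1}]^0.\tag{2.1}$$
Here cliques are maximal, separators are counted with multiplicity, and $[\cdot]^0$ pads a matrix with zeros.

### 2.2. The G-Wishart distribution

For $\delta>0$ and positive definite $D$, the distribution $W_G(\delta,D)$ has density proportional to
$$(\det\Omega)^{\delta/2}\exp\{-\mathrm{tr}(D\Omega)/2\},\qquad\Omega\in P_G.$$
Let $Y$ be the $n\times p$ data matrix and $S=Y^TY/n$. Under the centred Gaussian likelihood, the prior $W_G(\delta,D)$ gives the posterior $W_G(\delta+n,D+nS)$.

### 2.3. Three standard inequalities

**(I)** (Prékopa–Leindler; see [15].) If nonnegative measurable functions on a Euclidean space satisfy $h((x+y)/2)\ge\sqrt{f_1(x)f_2(y)}$ for all $x,y$, then $(\int h)^2\ge\int f_1\int f_2$.

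**(II)** ([5], with the Herbst argument [15].) Suppose a probability measure has density $e^{-\phi}$ on a convex set, with $\nabla^2\phi\succeq\alpha I$ and $\alpha>0$. Then every $L$-Lipschitz $f$ satisfies $\mathbb E e^{f-\mathbb Ef}\le e^{L^2/(2\alpha)}$ and $\mathrm{var}(f)\le L^2/\alpha$.

**(III)** ([6].) The largest singular value of an $n\times k$ standard Gaussian matrix exceeds $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$.

## 3. Main results

We write $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_{(\infty,\infty)}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. For $A\in M_G$,
$$\|A\|_{\max}\le\|A\|\le\|A\|_{(\infty,\infty)}\le d\|A\|_{\max}.$$

The rows of $Y$ are independent $N_p(0,\bar\Sigma)$ vectors, and $\bar\Omega=\bar\Sigma^{-1}$. Probability and expectation under this law are $\bar P$ and $\bar E$. The graph $G$ is known and arbitrary. It may depend on $n$, as may $p$, $\bar\Omega$ and $D$. Following [25], we let the model hold only approximately, and put
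$$\tilde\Omega=\pi\bar\Omega,\qquad\gamma=\|\bar\Omega-\tilde\Omega\|_{(\infty,\infty)},\qquad\tau_n=\sqrt{d(d+\log p)/n}.$$

**Assumption 1.** *The eigenvalues of $\bar\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$ for a fixed $\epsilon_0>0$.*

**Assumption 2.** *The prior is $W_G(\delta,D)$ with $\|D\|\le a_0$, where $\delta>0$ and $a_0<\infty$ are fixed.*

**Assumption 3.** *$p\to\infty$ and $\tau_n\to0$.*

**Assumption 4.** *$\gamma\to0$.*

For bounded $d$, the condition $\tau_n\to0$ says that $\log p=o(n)$. We always take $n$ so large that $\gamma\le\epsilon_0/4$. Then $\tilde\Omega\in P_G$, and we set $\tilde\Sigma=\tilde\Omega^{-1}$. The *completion modulus* is
$$\omega(t)=\sup\big\{\|\Omega-\tilde\Omega\|_{(\infty,\infty)}:\ \Omega\in P_G,\ \|\pi(\Omega^{-1}-\tilde\Sigma)\|_{\max}\le t\big\}.$$
It depends only on $G$ and $\tilde\Omega$, and may be infinite.

We say that the posterior has *rate* $\epsilon_n$ if, for some constant $K$,
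$$\bar E\,Pr\{\|\Omega-\bar\Omega\|_{(\infty,\infty)}>K\epsilon_n\mid Y\}\to0.$$
It is *consistent* if it has a rate tending to zero. Its *error is at least* $\epsilon_n$ if
$$\bar E\,Pr\{\|\Omega-\bar\Omega\|_{(\infty,\infty)}\le\epsilon_n\mid Y\}\to0.$$

**Theorem 3.1.** *Let Assumptions 1–4 hold. There is $K_0=K_0(\epsilon_0,\delta,a_0)$ such that, if $\omega_n:=\omega(K_0(d/n+\gamma))\to0$, then the posterior has rate*
$$\epsilon_n=\tau_n+\omega_n+\gamma.$$
*Under the same conditions, with probability tending to one, the maximum likelihood estimator over $P_G$ exists and has $(\infty,\infty)$ error $O(\epsilon_n)$.*

**Theorem 3.2.** *Let Assumptions 1 and 3 hold, with $\bar\Omega\in P_G$ and $d\le d_0$ for a fixed $d_0$. There is $c=c(\epsilon_0,d_0)>0$ such that, for every $K>0$, some sequence of priors satisfying Assumption 2 has posterior error at least*
$$c\min\big\{1,\ \sqrt{\log p/n}+\omega(K/n)\big\}.$$

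The two theorems apply to each individual sequence of graphs and true matrices. Together they give the following criterion.

**Corollary 3.1.** *In the setting of Theorem 3.2, the posterior is consistent for all priors satisfying Assumption 2 if and only if $\omega(K/n)\to0$ for every $K>0$.*

The next theorem bounds the modulus in terms of the graph.

**Theorem 3.3.** *Let Assumptions 1–4 hold. There are $q\in(0,1)$ and $c,C>0$, depending only on $\epsilon_0$, such that, with*
$$\kappa=d\sum_{r\ge1}q^r\sqrt{g(r)},$$
*we have $\omega(t)\le C\kappa t$ whenever $\kappa t\le c$. Consequently, if $\kappa(d/n+\gamma)\to0$, the posterior has rate $\tau_n+\kappa(d/n+\gamma)$.*

**Remark 3.1.** Three cases deserve mention.

(a) *All graphs.* Since $g(r)\le p$, we have $\kappa\le Cd\sqrt p$. For bounded $d$ and $\gamma=0$, the rate is $\sqrt{\log p/n}+\sqrt p/n$ whenever $p=o(n^2)$.

(b) *Decomposable graphs.* Here $\kappa\le Cd^{3/2}$, and the rate is $\tau_n+d^{5/2}/n+d^{3/2}\gamma$. This implies the rate $d^{5/2}\sqrt{\log p/n}+d^{3/2}\gamma$ of [25].

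(c) *Subexponential prime growth.* If $d$ is bounded and $\sup_n g(r)=e^{o(r)}$, then $\kappa$ is bounded and the rate is $\sqrt{\log p/n}+\gamma$. This covers all finite-range graphs on a lattice of fixed dimension. It also covers graphs of bounded degree whose prime components are such lattice graphs, even if the whole graph grows exponentially. Indeed, distinct prime components meet in a complete set [17]. A component containing $v$ is therefore determined by its intersection with $\mathrm{cl}(v)$, and at most $2^d$ components contain $v$.

To state a converse to (a) and (c), let $\Lambda$ be an infinite connected graph of bounded degree, whose vertices we call sites. Let $\mathrm{vol}(r)$ be the largest size of a ball of radius $r$ in $\Lambda$. By submultiplicativity,
$$\lambda:=\lim_r\mathrm{vol}(r)^{1/r}=\inf_{r\ge1}\mathrm{vol}(r)^{1/r}.$$
A sequence of graphs is *carried by* $\Lambda$ if, for some fixed $\ell$, the vertices of each graph can be placed at sites, at most $\ell$ to a site, with adjacent vertices at distance at most $\ell$.

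**Theorem 3.4.** *Fix $\delta>0$ and use the prior $W_G(\delta,I)$. All models below have $\bar\Omega\in P_G$ and satisfy Assumptions 1 and 3.*

*(a) Let $0<\beta<1/2$, and let $p\to\infty$ with $\log p=o(n)$. There are models of bounded degree whose posterior error is at least $c\min\{1,p^{1/2-\beta}/n\}$, with $c=c(\beta,\delta)>0$. In particular, consistency can fail at $p=\lceil n^{2+\varepsilon}\rceil$ for every $\varepsilon>0$.*

*(b) If $\lambda=1$, every sequence of models carried by $\Lambda$ has posterior rate $\sqrt{\log p/n}$. If $\lambda>1$, some sequence carried by $\Lambda$, with $p$ at most polynomial in $n$, has posterior error at least a positive constant.*

**Remark 3.2.** Each graph in these counterexamples is a subgraph of a decomposable graph of bounded degree, and on the larger graph the posterior is consistent by [25]. Thus adding correct zero restrictions to a G-Wishart prior can destroy consistency. Our lower bounds concern bounded degree only, and we do not claim that the powers of $d$ above are optimal.

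We now set up the objects used in the proofs. Unless stated otherwise, $c,C,C_1,C_2$ are positive constants depending only on $\epsilon_0$. Put $r_0=\epsilon_0/12$ and
$$\mathcal K_t=\{\Omega\in M_G:\|\Omega-\tilde\Omega\|\le tr_0\}.$$
Matrices in $\mathcal K_3$ have eigenvalues in $[\epsilon_0/2,2/\epsilon_0]$. Let $y_U$ denote the columns of $y$ indexed by $U$, and define the convex set
$$\mathcal Y=\big\{y\in\mathbb R^{n\times p}:\|y_{\mathrm{cl}(i)}\|\le3\sqrt{n/\epsilon_0}\text{ for all }i\big\}.$$
For large $n$ we have $d\le n$, so (III) gives
$$\bar P(Y\notin\mathcal Y)\le pe^{-n/2}\to0.\tag{3.1}$$

A nonrandom triple $(N,B,s)$ is *admissible* if $N\ge n$, $s\in[0,1]$, and $B$ is positive definite with $\|B\|\le2/\epsilon_0$. To such a triple we attach
$$T=B+sS,\qquad\mu=W_G(N,NT),\qquad\nu=\mu(\,\cdot\mid\mathcal K_3).$$
On $\mathcal Y$ we have $T_{ii}\le11/\epsilon_0$. Let $P_*$, with expectation $E_*$, be the law of $(Y,\Omega)$ when $Y\sim\bar P(\,\cdot\mid\mathcal Y)$ and $\Omega\mid Y\sim\nu$. The *centre* of the triple is the nonrandom matrix
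$$\Omega_*=E_*\Omega\in\mathcal K_3.$$
By dominated convergence, it is continuous in the triple.

The *posterior triple* is $(N,D/N,n/N)$ with $N=n+\delta$. It is admissible for large $n$, and its $\mu$ is the posterior. In Lemmas 3.2–3.4, both the constants and the meaning of "large $n$" are uniform over admissible triples.

The first lemma is an exact identity, valid for every graph.

**Lemma 3.1.** *Let $\Omega\sim W_G(N,NT)$ with $N\ge4$ and $T$ fixed, and let $\Sigma=\Omega^{-1}$. For $j\in\mathrm{cl}(i)$, we have $\mathbb E\Sigma_{ij}=T_{ij}$ and $\mathbb E\Sigma_{ij}^2\le2T_{ii}T_{jj}$.*

The second lemma removes the truncation without estimating a normalizing constant.

**Lemma 3.2.** *For large $n$, if $\nu(\mathcal K_2)\ge1/2$, then $\mu(\mathcal K_3^c)\le4e^{-cN}$.*

The next two lemmas control the fluctuations about the centre and give an equation for the centre.

**Lemma 3.3.** *Let $\Delta=\Omega-\Omega_*$. For all $x>0$ and $w\in\mathbb R^p$,*
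$$P_*(\|\Delta\|_{(\infty,\infty)}>x)\le p2^de^{-cnx^2/d},\qquad E_*\|\Delta w\|_2^2\le\frac{Cd}{n}\|w\|_2^2.\tag{3.2}$$
*In particular, $P_*(\|\Delta\|_{(\infty,\infty)}>C_1\tau_n)\le1/p$ for some $C_1\ge1$.*

**Lemma 3.4.** *For large $n$, if $\Omega_*\in\mathcal K_1$, then $E_*\mu(\mathcal K_3^c)\le Ce^{-cn/d}$ and*
$$\|\pi(\Omega_*^{-1}-B-s\bar\Sigma)\|_{\max}\le C_2d/n.\tag{3.3}$$

A displaced centre forces a posterior error.

**Lemma 3.5.** *Let Assumptions 1–3 hold, with $\bar\Omega\in P_G$ and $d\le d_0$. Suppose the centre of the posterior triple satisfies $\|\Omega_*-\bar\Omega\|_{(\infty,\infty)}\ge\eta_n$, where $0\le\eta_n\le r_0$. Then the posterior error is at least $c(\sqrt{\log p/n}+\eta_n)$, with $c=c(\epsilon_0,d_0)$.*

The last two lemmas are deterministic. One shows that the inverse Fisher information decays along prime sets. The other constructs graphs on which completion amplifies a small change in the variances.

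**Lemma 3.6.** *There is $q=q(\epsilon_0)\in(0,1)$ with the following property. Let $\Omega\in\mathcal K_3$, $v\in V$ and $r\ge1$. If $Z\in M_G$ vanishes on $U(v,r-1)\times U(v,r-1)$, then row $v$ of $\Gamma_\Omega^{-1}Z$ has Euclidean norm at most $Cq^r\|Z\|_F$.*

**Lemma 3.7.** *There are absolute constants $c_0,c_1,c_2\in(0,1)$, and for each $m\in\{2,4,8,\dots\}$ a number $\eta=\eta(m)\in(0,1)$, with the following property. Let $\mathcal T$ be a finite rooted tree in which every node has $0$ or $m$ children, and put*
$$A(\mathcal T)=\sum_{v\in\mathcal T}(c_1/\sqrt m)^{\mathrm{depth}(v)}.$$
*There are a graph $G$ and a matrix $\Omega_0\in P_G$, with eigenvalues in $[c_0,c_0^{-1}]$, such that:*

*(i) $G$ has $5|\mathcal T|-1$ vertices, and is a subgraph of a decomposable graph with $d\le6m+4$. Each node of $\mathcal T$ holds at most $m+4$ vertices. Adjacent vertices are held by nodes at distance at most 2.*

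*(ii) If $t>0$, $\Omega\in P_G$ and $\|\pi(\Omega^{-1}-\Omega_0^{-1})-tI\|_{\max}\le\eta t$, then*
$$\|\Omega-\Omega_0\|\ge\min\{\eta,\ c_2tA(\mathcal T)\}.$$

We now deduce the four theorems.

**Proof of Theorem 3.1.** Consider an admissible triple with
$$\|B+s\bar\Sigma-\tilde\Sigma\|_{\max}\le(1+a_0+\delta/\epsilon_0)/n+2\epsilon_0^{-2}\gamma.\tag{3.4}$$
The posterior triple qualifies, because $\|\bar\Sigma-\tilde\Sigma\|\le2\epsilon_0^{-2}\gamma$. For a suitable $K_0$, (3.3) and the definition of $\omega$ give
$$\Omega_*\in\mathcal K_1\quad\Longrightarrow\quad\|\Omega_*-\tilde\Omega\|_{(\infty,\infty)}\le\omega_n.\tag{3.5}$$

We show that the hypothesis of (3.5) holds. Fix a large $n$ with $\omega_n<r_0$. For $0<u\le1$, the triple
$$\big(N/u,\ (1-u)\tilde\Sigma+uB,\ us\big)$$
is admissible and satisfies (3.4). Denote its centre by $\Omega_*(u)$. Its truncated density on $\mathcal K_3$ is proportional to
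$$\exp\Big\{\frac N{2u}\big[\log\det\Omega-\mathrm{tr}(\tilde\Sigma\Omega)\big]-\frac N2\mathrm{tr}\big((T-\tilde\Sigma)\Omega\big)\Big\}.$$
The expression in square brackets has its unique maximum at $\tilde\Omega$, and $\mathcal K_3$ is compact. For each $Y$, this law therefore tends to the point mass at $\tilde\Omega$ as $u\downarrow0$. By dominated convergence, $\Omega_*(u)\to\tilde\Omega$.

The continuous function $u\mapsto\|\Omega_*(u)-\tilde\Omega\|$ cannot take the value $r_0$, by (3.5). Hence $\Omega_*(1)\in\mathcal K_1$.

Let $\mathcal B$ be the closed $(\infty,\infty)$ ball in $M_G$ about $\tilde\Omega$ of radius $C_1\tau_n+\omega_n$. By (3.5) and Lemma 3.3,
$$P_*(\Omega\notin\mathcal B)\le1/p.\tag{3.6}$$
Together with (3.1) and Lemma 3.4, this gives
$$\bar E\mu(\mathcal B^c)\le\bar P(Y\notin\mathcal Y)+E_*\mu(\mathcal K_3^c)+P_*(\Omega\notin\mathcal B)\to0.$$
The posterior rate follows by the triangle inequality.

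For the maximum likelihood estimator, apply (3.6) to the triples $(N,I/N,1)$, and let $N\to\infty$ with $n$ fixed. Then $\nu$ tends to the point mass at the unique maximizer $\hat\Omega$ of the likelihood over $\mathcal K_3$. Since $\mathcal B$ is closed, Fatou's lemma gives $\bar P(\hat\Omega\notin\mathcal B\mid\mathcal Y)\le1/p$. For large $n$, the ball $\mathcal B$ lies in the interior of $\mathcal K_3$. If $\hat\Omega\in\mathcal B$, concavity of the log-likelihood makes $\hat\Omega$ the maximizer over $P_G$. □

**Proof of Theorem 3.2.** Let $\eta_n=\frac12\min\{r_0,\omega(K/n)\}$, which is positive. Choose $\Omega_1\in P_G$ with
$$\|\pi(\Omega_1^{-1}-\bar\Sigma)\|_{\max}\le K/n,\qquad\|\Omega_1-\bar\Omega\|_{(\infty,\infty)}>\eta_n.$$
Put $L=2K+2C_2d_0$, $\delta=2d_0L/\epsilon_0$ and $\mathcal Z=\{Z\in M_G:\|Z\|_{\max}\le L\}$. For $Z\in\mathcal Z$, the matrix $D_Z=\delta\bar\Sigma+Z$ is positive definite with norm at most $\delta/\epsilon_0+d_0L$. So the priors $W_G(\delta,D_Z)$ satisfy Assumption 2 with common constants.

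Let $\Omega_*(Z)$ be the centre of the corresponding posterior triple. For this triple, $B+s\bar\Sigma=\bar\Sigma+Z/N$. Take $n$ large, so that $N\le2n$.

Suppose that $\|\Omega_*(Z)-\bar\Omega\|_{(\infty,\infty)}<\eta_n$ for every $Z\in\mathcal Z$. Then Lemma 3.4 applies to each $Z$, and the continuous map
$$\mathcal R(Z)=N\pi(\Omega_*(Z)^{-1}-\bar\Sigma)-Z$$
satisfies $\|\mathcal R(Z)\|_{\max}\le2C_2d_0$. Hence
$$Z\mapsto N\pi(\Omega_1^{-1}-\bar\Sigma)-\mathcal R(Z)$$
maps the cube $\mathcal Z$ into itself. By Brouwer's theorem it has a fixed point, at which $\pi(\Omega_*(Z)^{-1})=\pi(\Omega_1^{-1})$. Lemma 2.1 gives $\Omega_*(Z)=\Omega_1$, a contradiction.

Thus, for every large $n$, some $Z\in\mathcal Z$ has $\|\Omega_*(Z)-\bar\Omega\|_{(\infty,\infty)}\ge\eta_n$. Apply Lemma 3.5 to these priors. □

**Proof of Theorem 3.3.** Fix $\Omega\in\mathcal K_3$, $Z\in M_G$ and $v\in V$. Let $Z_r$ retain the entries of $Z$ in $U(v,r)^2\setminus U(v,r-1)^2$. Then $\|Z_r\|_F\le\sqrt{d\,g(r)}\,\|Z\|_{\max}$.

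The remainder $Z-\sum_rZ_r$ satisfies the hypothesis of Lemma 3.6 for every $r$, so it contributes nothing to row $v$ of $\Gamma_\Omega^{-1}Z$. A row has at most $d$ nonzero entries. Summing the bounds of Lemma 3.6 therefore yields
$$\|\Gamma_\Omega^{-1}Z\|_{(\infty,\infty)}\le C\kappa\|Z\|_{\max}.\tag{3.7}$$

Now let $\Omega_1\in P_G$, and suppose $Z=\pi(\Omega_1^{-1}-\tilde\Sigma)$ has $\|Z\|_{\max}\le t$. By convexity of $Q_G$, the path $\Omega(u)=F_G(\pi\tilde\Sigma+uZ)$ is defined on $[0,1]$ and joins $\tilde\Omega$ to $\Omega_1$. By (3.7), its $(\infty,\infty)$ speed is at most $C\kappa t$ while it stays in $\mathcal K_3$. If $C\kappa t\le r_0$, it never leaves $\mathcal K_3$. Hence $\omega(t)\le C\kappa t$, and Theorem 3.1 gives the rate. □

**Proof of Theorem 3.4.** Fix $m$, and take a sequence of models from Lemma 3.7 that satisfies Assumption 3. We may add isolated variables of variance one, since this preserves (ii).

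First use the true matrix $\Omega_0$, so that $\epsilon_0=c_0$, and the prior $W_G(\delta,MI)$ with
$$M=\{2C_2(6m+4)+\delta/c_0\}/\eta.$$
Put $t=M/N$. If the centre of the posterior triple lies in $\mathcal K_1$, then for large $n$, (3.3) gives
$$\|\pi(\Omega_*^{-1}-\Omega_0^{-1})-tI\|_{\max}\le\frac{C_2d}{n}+\frac{\delta}{c_0N}\le\eta t.$$
So, whether or not $\Omega_*\in\mathcal K_1$,
$$\|\Omega_*-\Omega_0\|\ge\min\{r_0,\ \eta,\ c_2tA(\mathcal T)\}.$$
By Lemma 3.5, the posterior error is at least
$$c\min\{1,A(\mathcal T)/n\},\qquad c=c(m,\delta).\tag{3.8}$$
Under the true matrix $\bar\Omega=M\Omega_0$ and the prior $W_G(\delta,I)$, the posterior of $\Omega/M$ has the same law as the posterior just studied. Thus (3.8) also holds for this model and the prior $W_G(\delta,I)$.

(a) Choose $m$ with $c_1\ge m^{-\beta}$. Let $\mathcal T$ be the complete $m$-ary tree of the largest depth $k$ for which $5|\mathcal T|\le p$, and add isolated variables to reach dimension $p$. Then $m^k\ge p/(10m)$, and
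$$A(\mathcal T)\ge(c_1\sqrt m)^k\ge m^{k(1/2-\beta)}.$$
Now apply (3.8).

(b) A sequence carried by $\Lambda$ has $d\le\ell\,\mathrm{vol}(\ell)$ and $g(r)\le\ell\,\mathrm{vol}(\ell r)$. If $\lambda=1$, then $\kappa$ is bounded and Theorem 3.3 applies.

Suppose $\lambda>1$. Choose an integer $L$ with $\mathrm{vol}(L)\le\lambda^{3L/2}$ and $c_1\lambda^{L/4}\ge2\sqrt2$. Let $m$ be the power of two in $[\mathrm{vol}(L),2\,\mathrm{vol}(L))$. Then $c_1\lambda^L/\sqrt m\ge2$.

Put $k=\lceil\log_2n\rceil$, and choose a site whose ball of radius $kL$ has at least $\lambda^{kL}$ elements. Take as nodes all sites at distance $0,L,\dots,kL$ from it. The parent of a node is the site $L$ steps back along a chosen geodesic to the root. Each node has at most $m$ children. Every site of the ball is within distance $L$ of a node, so there are at least $\lambda^{kL}/m$ nodes.

Give each internal node extra leaves, placed at its own site, until it has $m$ children. The resulting tree satisfies
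$$A(\mathcal T)\ge m^{-1}(c_1\lambda^L/\sqrt m)^k\ge n/m.$$
By Lemma 3.7(i), the graphs are carried by $\Lambda$. Also $p\to\infty$ and $p\le10m^k=n^{O(1)}$. The claim follows from (3.8). □

## Appendix

**Proof of Lemma 3.1.** We recall the argument for the clique marginals [23]. Let $U$ be complete, let $U'=V\setminus U$, and put
$$W=(\Sigma_U)^{-1}=\Omega_U-\Omega_{UU'}\Omega_{U'}^{-1}\Omega_{U'U}.$$
Given the other entries of $\Omega$, the map $\Omega_U\mapsto W$ is a translation onto the positive definite cone, and $\det\Omega=\det W\det\Omega_{U'}$. So $W$ has density proportional to $(\det W)^{N/2}e^{-N\mathrm{tr}(T_UW)/2}$.

This is the Wishart law with $N+|U|+1$ degrees of freedom and scale $(NT_U)^{-1}$. Hence $\mathbb E\Sigma_U=T_U$. The case $U=\{i\}$ also gives $\mathbb E\Sigma_{ii}^2=T_{ii}^2N/(N-2)$. Finally use $\Sigma_{ij}^2\le\Sigma_{ii}\Sigma_{jj}$ and the Cauchy–Schwarz inequality. □

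**Proof of Lemma 3.2.** For $t\ge3$, let $\mu_t$ be $\mu$ conditioned on the convex set $P_G\cap\mathcal K_t$, and let $f$ be its density. For $X,X'$ in this set,
$$f\Big(\frac{X+X'}2\Big)=\sqrt{f(X)f(X')}\ \prod_i\Big(\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\Big)^{N/2},$$
where the $\lambda_i$ are the eigenvalues of $X^{-1/2}X'X^{-1/2}$. Each factor is at least one.

If $X\in\mathcal K_2$ and $X'\notin\mathcal K_3$, then $\|X-X'\|\ge r_0$. So $|\lambda_i-1|\ge r_0\epsilon_0/2$ for some $i$, and the product is at least $e^{cN/2}$. Inequality (I) gives
$$\mu_t(\mathcal K_2)\,\mu_t(\mathcal K_3^c)\le e^{-cN}.$$

Put $x(t)=\mu_t(\mathcal K_3)$. By hypothesis $\mu_t(\mathcal K_2)\ge x(t)/2$, so $x(t)(1-x(t))\le2e^{-cN}$. For large $n$ this excludes the value $x(t)=1/2$. As $x$ is continuous and $x(3)=1$, we have $x(t)>1/2$ for all $t$. Hence $1-x(t)\le4e^{-cN}$. Let $t\to\infty$. □

**Proof of Lemma 3.3.** On $\mathcal K_3$, the negative log density of $\nu$ has Hessian $(N/2)\Gamma_\Omega\succeq(N\epsilon_0^2/8)I$. So (II) applies to $\nu$ with $\alpha=N\epsilon_0^2/8$.

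Fix $H\in M_G$, and let $\varphi=\int\langle H,\Omega\rangle\,d\nu$. As a function of $\pi T$, its derivative in the direction $Z\in M_G$ is
$$-\frac N2\mathrm{cov}_\nu\big(\langle H,\Omega\rangle,\langle Z,\Omega\rangle\big).$$
By (II), this is at most $4\epsilon_0^{-2}\|H\|_F\|Z\|_F$ in absolute value.

For $y\in\mathcal Y$ and any $n\times p$ matrix $h$ with columns $h_i$,
$$\|\pi(y^Th)\|_F^2=\sum_i\|y_{\mathrm{cl}(i)}^Th_i\|_2^2\le9n\epsilon_0^{-1}\|h\|_F^2.$$
Thus $y\mapsto\pi(y^Ty/n)$ is $6/\sqrt{n\epsilon_0}$-Lipschitz on the convex set $\mathcal Y$. It follows that $\varphi$ is a $C\|H\|_F/\sqrt n$-Lipschitz function of $Y\in\mathcal Y$.

The law $\bar P(\,\cdot\mid\mathcal Y)$ satisfies (II) with $\alpha=\epsilon_0$. Applying (II) first given $Y$, and then to $\varphi$, we obtain
$$E_*e^{\langle H,\Delta\rangle}\le e^{C\|H\|_F^2/n},\qquad H\in M_G.\tag{A.1}$$

We can write $(\Delta w)_i=\langle H,\Delta\rangle$ with $H\in M_G$ and $\|H\|_F\le\|w_{\mathrm{cl}(i)}\|_2$. The norm $\|\Delta\|_{(\infty,\infty)}$ is the maximum of at most $p2^d$ such variables, with $w$ a vector of signs. A Chernoff bound and a union bound give the first part of (3.2).

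Inequality (A.1) also gives $E_*(\Delta w)_i^2\le C\|w_{\mathrm{cl}(i)}\|_2^2/n$. Summing over $i$ gives the second part. □

**Proof of Lemma 3.4.** Since $\Omega_*\in\mathcal K_1$ and $d+\log p=o(n/d)$, (3.2) gives $E_*\nu(\mathcal K_2^c)\le e^{-cn/d}$ for large $n$. By Markov's inequality and Lemma 3.2,
$$E_*\mu(\mathcal K_3^c)\le2e^{-cn/d}+4e^{-cN},$$
which proves the first assertion.

Let $j\in\mathrm{cl}(i)$ and $\Sigma=\Omega^{-1}$. By Lemma 3.1,
$$T_{ij}-\int\Sigma_{ij}\,d\nu=\int_{\mathcal K_3^c}\Sigma_{ij}\,d\mu-\mu(\mathcal K_3^c)\int\Sigma_{ij}\,d\nu.$$
On $\mathcal Y$, the second moment bound of that lemma shows that the right side is at most $C\mu(\mathcal K_3^c)^{1/2}$ in absolute value. Also $|E_*S_{ij}-\bar\Sigma_{ij}|\le C(pe^{-n/2})^{1/2}$, by (3.1) and the Cauchy–Schwarz inequality. Therefore
$$|E_*\Sigma_{ij}-B_{ij}-s\bar\Sigma_{ij}|\le Cd/n.\tag{A.2}$$

Put $\Sigma_*=\Omega_*^{-1}$. We have the exact identity
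$$\Sigma=\Sigma_*-\Sigma_*\Delta\Sigma_*+\Sigma_*\Delta\Sigma\Delta\Sigma_*.$$
The linear term has mean zero, by the definition of the centre. Let $w_i$ be column $i$ of $\Sigma_*$. The $(i,j)$ entry of the last term is at most $2\epsilon_0^{-1}\|\Delta w_i\|_2\|\Delta w_j\|_2$ in absolute value. By (3.2), this has mean at most $Cd/n$. With (A.2), this proves (3.3). □

**Proof of Lemma 3.5.** We first show that the error is at least $x=c\sqrt{\log p/n}$ for small $c$. Fix $Y\in\mathcal Y$, and let $A_i=\{|\Omega_{ii}-\bar\Omega_{ii}|>x\}$.

Under $\mu$, given all other entries, $\Omega_{ii}$ is a translate of $\xi/T_{ii}$, where $\xi>0$ has density $f(z)\propto z^{N/2}e^{-Nz/2}$. The event $A_i^c$ confines $\xi$ to an interval of length at most $Cx$. Such an interval misses either $(0,1]$ or $(1+Cx,\infty)$.

The first of these sets has probability tending to $1/2$. For the second, Stirling's formula and $\log(1+u)\ge u-u^2/2$ give $f(1+u)\ge c'\sqrt Ne^{-Nu^2/4}$ for $u\ge0$. Integration over $Cx\le u\le Cx+N^{-1/2}$ gives probability at least $c''e^{-NC^2x^2/2}$. Here $c'$ and $c''$ are absolute constants.

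So, for small $c$ and large $n$, the conditional probability of $A_i$ is at least $p^{-1/2}$. Hence
$$\mu\Big(A_i\cap\bigcap_{j\ne i}A_j^c\Big)\ge p^{-1/2}\mu\Big(\bigcap_jA_j^c\Big).$$
The $p$ events on the left are disjoint, so $\mu(\bigcap_jA_j^c)\le p^{-1/2}$. With (3.1), this proves the lemma for those $n$ with $\eta_n<4C_1\tau_n$.

For the other $n$, let $\mathcal B$ be the $(\infty,\infty)$ ball in $M_G$ of radius $\eta_n/2$ about $\bar\Omega$. It lies in $\mathcal K_3$, so $\mu(\mathcal B)\le\nu(\mathcal B)$. Its distance from $\Omega_*$ is at least $2C_1\tau_n$. By Lemma 3.3 and (3.1), $\bar E\mu(\mathcal B)\le1/p+pe^{-n/2}$. Since $\eta_n\ge\sqrt{\log p/n}$ in this case, the lemma follows. □

**Proof of Lemma 3.6.** For $r\le2$ it suffices that $\|\Gamma_\Omega^{-1}\|\le4\epsilon_0^{-2}$. Assume $r\ge3$.

*Step 1: an expansion over prime sets.* Define $\Psi(\sigma)=-\log\det F_G(\sigma)$ on $Q_G$. Differentiating $\langle\sigma,F_G(\sigma)\rangle=p$ shows that $\nabla\Psi=F_G$. Hence $\nabla^2\Psi(\sigma)=-\Gamma_{F_G(\sigma)}^{-1}$.

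By Lemma 2.1, completion commutes with rescaling of the variables. So
$$\Psi(\sigma)=\sum_i\log\sigma_{ii}+\psi(\rho),\qquad\rho_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}},$$
where $\psi$ is analytic near zero in the edge correlations. Consider a nonconstant monomial with nonzero coefficient in its Taylor series. Let $U$ be its *support*, the set of endpoints of the edges occurring in it.

Changing the sign of one variable leaves $\psi$ unchanged. So each vertex of $U$ occurs an even number of times, and the monomial has degree at least $|U|$.

We claim that $U$ is prime. Write $\psi_U$ for the function $\psi$ of the subgraph induced by $U$. It is obtained from $\psi$ by setting all other correlations to zero, so the monomial has the same coefficient in $\psi_U$.

Suppose $U_1\cup U_0\cup U_2$ is a partition as in Definition 2.1. Let $\Sigma$ be a covariance matrix on $U$ whose inverse has the zero pattern of the induced graph. For $k=1,2$, the matrix $(\Sigma_{U_k\cup U_0})^{-1}$ differs from the corresponding block of $\Sigma^{-1}$ only on the complete set $U_0$. It therefore has the zero pattern of its own induced graph. Conditional independence of $U_1$ and $U_2$ given $U_0$ yields
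$$\det\Sigma=\det\Sigma_{U_1\cup U_0}\det\Sigma_{U_2\cup U_0}/\det\Sigma_{U_0}.$$
Thus $\psi_U=\psi_{U_1\cup U_0}+\psi_{U_2\cup U_0}-\psi_{U_0}$. No monomial on the right has a support meeting both $U_1$ and $U_2$. This contradiction proves the claim.

*Step 2: a zero of high order.* Put $\Omega_z=(1-z)I+z\Omega$. For a real unit vector $w$, let
$$f(z)=\sum_jw_j(\Gamma_{\Omega_z}^{-1}Z)_{vj}.$$
For real $z$ near zero, $f(z)$ is a fixed linear combination of the derivatives $\partial^2\Psi/\partial\sigma_{vj}\partial\sigma_{kl}$ at $\pi(\Omega_z^{-1})$, where $k$ or $l$ lies outside $U(v,r-1)$.

The terms $\log\sigma_{ii}$ do not contribute, since $v\in U(v,r-1)$. A monomial contributes only if its support contains $v$, $k$ and $l$. By Step 1, that support has at least $r$ elements, so the monomial has degree at least $r$ in the off-diagonal entries. These entries are $O(z)$, and two differentiations lower the degree by at most two. Hence $f(z)=O(z^{r-2})$.

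*Step 3: continuation to $z=1$.* Let $u_i$ be orthonormal eigenvectors of $\Omega$, with eigenvalues $\lambda_i$. On complex matrices, the map $X\mapsto\Omega_z^{-1}X\Omega_z^{-1}$ is diagonal in the orthonormal basis $u_iu_j^T$. Its eigenvalues are
$$(1-z+z\lambda_i)^{-1}(1-z+z\lambda_j)^{-1}.$$
For $z\in[0,1]$ they are at least $\epsilon_0^2/4$. So there is a bounded convex open neighbourhood $\mathcal U\subset\mathbb C$ of $[0,1]$, depending only on $\epsilon_0$, on which they are holomorphic with real part at least $\epsilon_0^2/8$.

Compressing to the complexification of $M_G$, with its Hermitian inner product, gives
$$\mathrm{Re}\langle\Gamma_{\Omega_z}X,X\rangle\ge\epsilon_0^2\|X\|_F^2/8.$$
Therefore $f$ is holomorphic on $\mathcal U$, with $|f|\le8\epsilon_0^{-2}\|Z\|_F$.

Let $\phi$ map $\mathcal U$ conformally onto the unit disc with $\phi(0)=0$, and put $q=|\phi(1)|$. By Step 2 and the Schwarz lemma, $|f(1)|\le8\epsilon_0^{-2}q^{r-2}\|Z\|_F$. Take the supremum over $w$. □

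**Proof of Lemma 3.7.** *Step 1: the model.* Let $(h_{jl})$ be the Sylvester–Hadamard matrix of order $m$. Its entries are $\pm1$, its columns are orthogonal, and row $j$ has $m_j\ge m/2$ entries equal to 1. Put $\theta=1/(2\sqrt m)$. Denote the root by $o$ and the children of $v$ by $v1,\dots,vm$.

Each node $v$ holds variables $a_v,b_v,w_v,w_v'$. Each internal node also holds $y_{v,1},\dots,y_{v,m}$. In the equations below, every occurrence of $\xi$ is a new independent standard normal variable:
$$
\begin{aligned}
&a_o=\xi,\qquad b_o=\xi,\\
&a_{vj}=-\theta a_v+\xi,\qquad y_{v,l}=\theta b_v+\xi,\qquad b_{vj}=\theta\textstyle\sum_lh_{jl}y_{v,l}+\xi,\\
&w_v=a_v+b_v+\xi,\qquad w_v'=2(a_v-b_v+\xi).
\end{aligned}
$$
Let $\Sigma_0=\Omega_0^{-1}$ be the covariance matrix of these variables. The coefficient matrix of the second line consists of blocks of norm $1/2$ with disjoint rows and columns. So the linear map from the noise to the variables, and its inverse, have norms bounded by absolute constants. This gives $c_0$.

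Let $G^+$ be the graph whose cliques are the triangles $\{a_v,b_v,w_v\}$ and $\{a_v,b_v,w_v'\}$ and, for internal $v$, the sets
$$C_v=\{a_v,b_v\}\cup\{a_{vj},b_{vj},y_{v,j}:1\le j\le m\}.$$
It is decomposable, and its separators are the pairs $e_v=\{a_v,b_v\}$. Form $G$ by deleting all the edges $e_v$, and the edges $f_{vjl}=\{a_{vj},y_{v,l}\}$ for which $h_{jl}=1$. Property (i) holds by construction.

The matrix $\Omega_0$ represents the quadratic form $\sum\xi^2$. Each square involves the variables of a single clique of $G^+$. No product $a_{vj}y_{v,l}$ occurs, and the products $a_vb_v$ from the two triangles cancel. Hence $\Omega_0\in P_G$.

*Step 2: equations for the deleted entries.* For positive definite $\Sigma$, define
$$\mathcal H_\Sigma(X)=\sum_U\pm[(\Sigma_U)^{-1}X_U(\Sigma_U)^{-1}]^0,$$
with the sets and signs of (2.1) for $G^+$. This is minus the derivative of (2.1), and it is self-adjoint on $M_{G^+}$. At $\Sigma_0$ it is the inverse of the operator $\Gamma_{\Omega_0}$ for the graph $G^+$, so its spectrum lies in $[c_0^2,c_0^{-2}]$.

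Let $\Omega$ be as in (ii). We may assume $\|\Omega-\Omega_0\|\le\eta\le c_0/2$. Then $X=\Omega^{-1}-\Sigma_0$ satisfies
$$\|X\|\le2c_0^{-2}\|\Omega-\Omega_0\|.\tag{A.3}$$
Put $\mathcal H=\int_0^1\mathcal H_{\Sigma_0+uX}\,du$. By (2.1), $\mathcal H(X)=\Omega_0-\Omega$, which vanishes at every deleted pair.

For a deleted pair $f$, let $E_f$ be the symmetric matrix with ones at $f$ and zeros elsewhere. The vector $x=(X_f)_f$ of deleted entries then solves
$$Jx=-\zeta,\qquad J(e,f)=\mathcal H(E_f)_e,\qquad\zeta_e=\mathcal H(\pi_GX)_e.\tag{A.4}$$
The matrix $J$ is symmetric, and $J(e,f)=0$ unless $e$ and $f$ lie in a common clique.

Let $J^0$ be the same matrix computed from $\mathcal H_{\Sigma_0}$. It is a compression of that operator, so its spectrum also lies in $[c_0^2,c_0^{-2}]$. From now on, constants in $O(\cdot)$ depend only on $m$. Since cliques and degrees are bounded in terms of $m$, we have entrywise
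$$J=J^0+O(\eta),\qquad\zeta_e=t\{\mathcal H_{\Sigma_0}(I)_e+O(\eta)\}.$$

*Step 3: the unperturbed coefficients.* The $a$ variables are independent of the $b$ and $y$ variables. So $W=((\Sigma_0)_{C_v})^{-1}$ has no entries between these two groups. From the defining equations,
$$
\begin{aligned}
&W(a_{vj},a_{vk})=1_{j=k},&&W(a_v,a_{vj})=\theta,&&W(y_{v,l},y_{v,l'})=\tfrac54 1_{l=l'},\\
&W(b_v,y_{v,l})=-\theta,&&W(b_{vj},y_{v,l})=-\theta h_{jl},&&W(b_v,b_{vj})=0.
\end{aligned}
$$
Every deleted pair has one endpoint in each group. The contribution of $C_v$ to $J^0(e,f)$ is therefore the product of one entry of $W$ from each group. Thus the block of $J^0$ indexed by the $f_{vjl}$ is $\frac54I$, distinct pairs $e_v,e_{v'}$ have entry zero, and
$$J^0(e_v,f_{vjl})=-\theta^2,\qquad J^0(e_{vk},f_{vjl})=-\theta1_{j=k}.\tag{A.5}$$

For the same reason, only the triangles contribute to $\mathcal H_{\Sigma_0}(I)$ at a deleted pair. Their inverse covariance matrices are $\mathrm{diag}(\alpha,\alpha',0)+zz^T$, where $\alpha=1/\mathrm{var}(a_v)$, $\alpha'=1/\mathrm{var}(b_v)$, and $z$ is $(-1,-1,1)^T$ or $(-1,1,\frac12)^T$. The $(a_v,b_v)$ entries of their squares add up to
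$$(\alpha+\alpha'+3)-(\alpha+\alpha'+\tfrac94)=\tfrac34.$$
So $\mathcal H_{\Sigma_0}(I)$ equals $3/4$ at each $e_v$ and $0$ at each $f_{vjl}$.

*Step 4: reduction to the tree.* Take $\eta$ small, depending only on $m$. Eliminate the unknowns at the $f_{vjl}$ from (A.4). This is done separately in each $C_v$, and leaves a system indexed by the nodes:
$$Rx'=-\zeta',\qquad x_v'=X_{a_vb_v},\qquad\zeta_v'=t\{\tfrac34+O(\eta)\}\ge t/2.$$
Off the diagonal, the symmetric matrix $R$ is supported on parent–child pairs and sibling pairs. Entrywise $R=R^0+O(\eta)$, where $R^0$ is the corresponding Schur complement of $J^0$. Hence the spectrum of $R$ lies in $[c_0^2/2,2c_0^{-2}]$. By (A.5),
$$R^0_{v,vj}=-\tfrac45m_j\theta^3\le-\frac1{20\sqrt m},\qquad R^0_{vj,vk}=0\quad(j\ne k).\tag{A.6}$$

Let $u$ be the column of $R^{-1}$ indexed by the root, so that $u_o\ge c_0^2/2$. Fix an internal node $v$, and consider the equations $(Ru)_{v'}=0$ at its proper descendants. Eliminating the nodes below its children gives
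$$\sum_kR^{(v)}_{jk}u_{vk}=-R_{vj,v}u_v,\qquad1\le j\le m.$$
Here $R^{(v)}$ is a Schur complement of a principal submatrix of $R$, so its diagonal entries lie in $[c_0^2/2,2c_0^{-2}]$. The proper descendants of $vj$ interact only with one another and with $vj$. The elimination therefore changes only diagonal entries, and $R^{(v)}_{jk}=R_{vj,vk}=O(\eta)$ for $j\ne k$. It follows that
$$u_{vj}=\big\{-R^0_{v,vj}/R^{(v)}_{jj}+O(\eta)\big\}u_v.$$
By (A.6), the factor in braces is at least $c_1/\sqrt m$ for small $\eta$, with $c_1=c_0^2/80$.

By induction on the depth, $u_v\ge(c_0^2/2)(c_1/\sqrt m)^{\mathrm{depth}(v)}$ for all $v$. Consequently
$$\|X\|\ge|x_o'|=\sum_vu_v\zeta_v'\ge c_0^2\,tA(\mathcal T)/4.$$
Together with (A.3), this proves (ii) with $c_2=c_0^4/8$. □
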